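# Running Adaptive Sampling Algorithms with Node Differential Privacy: Revealment Replaces the Degree Bound

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Efficient general methods for node differential privacy (node-DP) pay for the maximum degree of the input. We show that for algorithms that explore the data by sampling, the relevant quantity is the *revealment* $\rho$, the largest probability that one run touches a given node. We allow any adaptive sequence of $q$ retrievals, such as requests for a random node, a random neighbor or a nearest neighbor. Each record may have up to $r$ owners, with $r=2$ for graphs.

We give a polynomial-time reduction that makes every such algorithm node-private on all inputs. For fixed $\epsilon$, $r$ and confidence, it estimates the mean of any bounded statistic of a run under pure node-DP with error $\alpha+\rho\,\mathrm{polylog}(1/\alpha)$, using $q\cdot\mathrm{poly}(\log q,1/\alpha)$ retrievals. The degrees, the input size and $q$ affect the error only through $\rho$. On every input, some statistic of the run requires error $\Omega(\rho)$ on that input or a neighbor. Under approximate node-DP, the reduction works with any private algorithm for tables.

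For algorithms that meet at most one new node per retrieval, a second projection gives pure node-DP with overhead $O(q)$ for all $\epsilon\le1$, and is accurate given an upper bound on $\rho$. It yields the degree distribution on a logarithmic scale, with no cutoff, and with nearly minimax error among graphs of a given harmonic degree.

**Keywords:** Differential privacy; Graph projection; Sublinear algorithms

## 1. INTRODUCTION

Large networks are usually analyzed by sampling. An algorithm picks a node, follows a few edges, and decides from what it has seen where to look next. When nodes are people, the published result should satisfy node-DP, which hides a node together with all of its records. Sampling alone does not achieve this, because one well-connected node can attract most runs and change everything they do afterwards.

The standard remedy is to project the graph to one of maximum degree $\theta$. Day, Li and Lyu [10] insert edges in a fixed order while both endpoints have room, and prove that the resulting degree histogram has sensitivity at most $2\theta+1$. Their method has since grown into general reductions [17, 1]. The strongest, by Aden-Ali et al. [1], lets any algorithm that is private on bounded-degree graphs run on all graphs.

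A degree bound is only a proxy for limiting the influence of one person, and it can be a poor one. In a dense regular graph every degree is large, yet a random walk is unlikely to meet any particular node. Truncation also removes the high-degree part of the graph, which Day et al. identify as the remaining weakness of their approach.

We ask whether the influence can be bounded directly. Suppose that an algorithm, on the input at hand, rarely touches any given node. Can it be made private on *all* inputs, efficiently, while staying accurate on this one? We show that it can, however long and adaptive the exploration is. Our contributions are the following.

1. **A general reduction (Theorem 1).** For any algorithm in the retrieval model of Section 2.1, we build a table that approximates $m$ independent runs. Protecting groups of $K$ rows of this table gives approximate node-DP. For fixed $\epsilon$ and $r$, both $K$ and the number of altered rows are $1+m\rho$ up to logarithmic factors, with high probability.

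2. **Revealment determines the error (Corollary 1, Proposition 1).** For fixed $\epsilon$ and $r$, bounded statistics can be published under pure node-DP with error $\rho$ up to logarithmic factors, plus an arbitrarily small term. On each input, the hardest statistic of the transcript needs error $\Omega(\rho)$ there or on a neighbor. Every $q$-retrieval decision algorithm thus has a purely node-private version with $\tilde O(q)$ retrievals that stays correct whenever $\rho$ is below a constant.

3. **A sharper projection for short explorations (Theorem 2).** When each retrieval meets at most one new node, we extend the edge-addition process of [10] from edges to whole runs. Given an upper bound on $\rho$, the group size is $O(qm\rho)$ for large $m$, with no further loss in $\epsilon$.

4. **Degree distributions without a cutoff (Theorem 3).** For $n$-node graphs of harmonic degree at most $h$, we publish the complementary CDF with multiplicative slack $e^{\gamma}$ in the degree and additive error $h/(\gamma\epsilon n)$, up to a factor polylogarithmic in $\gamma^{-1}\log n$. This is tight up to that factor for $h\ge 2$ and small $\gamma$ and $\epsilon$.

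Section 2 sets up the model. Section 3 presents the two projections, and Section 4 derives their consequences and the lower bounds. Sections 5 and 6 cover related work and an open problem.

## 2. PRELIMINARIES

### 2.1 Problem Definition

**Databases.** Every possible record $e$ has a nonempty set $\mathrm{own}(e)$ of at most $r$ nodes, its *owners*. Nodes have ordered identifiers, which we use to break ties. A database $G$ is a finite set of records, and $G-W$ consists of the records with no owner in $W$. The databases $G$ and $G-v$ are *neighbors*. A graph has one record per node and one per edge, possibly with attributes, so $r=2$. Hypergraphs and join results have larger $r$.

**Samplers.** A *retrieval* specifies a set of eligible records and a total order on them. Its answer is the first eligible record that is present in $G$. If there is none, the answer is $\bot$, which we rank last.

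A *$q$-sampler* is a randomized algorithm that accesses $G$ only through at most $q$ retrievals, each chosen from its coins and the earlier answers. The answers form the *transcript*. The output of a run, called a *row*, is a function of the coins and the transcript. A run *touches* the owners of its answers.

A fresh random order gives a uniform node, edge or neighbor. Other retrievals test adjacency, find the heaviest edge at a node, or find the node whose attributes are closest to a given point. An exact degree is not available in one retrieval. A sampler must enumerate the neighbors or estimate their number.

**Utility Metrics.** The *ideal table* $T^*$ consists of the rows of $m$ independent runs on $G$. Define
$$R_t(G)=\max_{|Z|\le t}\Pr[\text{a run on }G\text{ touches a node of }Z],\qquad \rho(G)=R_1(G).$$
Thus $R_t\le t\rho$. Following Schramm and Steif [22], we call $\rho$ the *revealment*.

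### 2.2 Differential Privacy

DEFINITION 1. *Random variables $X,Y$ are $(\epsilon,\delta)$-close if $\Pr[X\in E]\le e^\epsilon\Pr[Y\in E]+\delta$ for all events $E$, and symmetrically. An algorithm satisfies $(\epsilon,\delta)$-node-DP if its outputs on any two neighbors are $(\epsilon,\delta)$-close. When $\delta=0$ we write $\epsilon$-node-DP and call the guarantee pure.*

We use the Laplace mechanism, group privacy, and the following two facts.

**Sparse Vector** [13, Section 3.6]. Given $J+1$ queries of sensitivity $s$ and a threshold, there is an $\epsilon$-DP algorithm that scans the queries and may stop at one. Let $a=8s\ln(2(J+1)/\delta)/\epsilon$. With probability at least $1-\delta$, it does not stop at a query more than $a$ above the threshold, and does not pass a query that is at least $a$ below it.

**Tail Bound.** If $X$ is a sum of independent indicators with mean at most $\mu$, then $\mathbb E e^X\le e^{2\mu}$, and so
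$$\Pr[X\ge 2\mu+t]\le e^{-t}.\tag{1}$$

### 2.3 Degree or Revealment

Consider a sampler that visits $q$ nodes along simple random walks with uniform starting points, in a graph with $n$ nodes and none isolated. The uniform distribution is dominated by the stationary measure $\deg(v)/(n\,d_{\min})$, so
$$\rho\le q\,d_{\max}/(n\,d_{\min}).$$
On a disjoint union of regular graphs the uniform distribution is itself stationary, and $\rho\le q/n$ whatever the degrees are.

In contrast, a star with $d_{\max}$ leaves lets one node control a $d_{\max}/n$ fraction of the walks. A guarantee for all walk statistics that is stated in terms of $d_{\max}$ alone therefore says nothing about dense graphs.

### 2.4 Existing Projection Methods

The projections in [2, 10, 17, 1] bound degrees. The linear programs in [18, 8, 11] bound each node's contribution to a sum, and use the fact that inserting a node only *adds* terms. For a sampler this fails, because a new node *replaces* runs that would have gone elsewhere.

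Two obvious repairs fail as well. Discarding the runs that touch a popular node reveals that the node exists, since it may have captured most of them. Deleting all popular nodes and running again is unstable. The runs diverted by one node can make many innocent nodes popular, and deleting those diverts further runs.

## 3. PROPOSED APPROACHES

Sections 3.1 to 3.3 develop the general reduction, and Section 3.4 gives the second projection. Throughout, we draw the coins of $m$ runs once and then hold them fixed. The privacy arguments hold for every value of these coins.

### 3.1 A Low-Sensitivity Repair Cost

Let $\tau_i(W)$ be the transcript of run $i$ on $G-W$, and let $P_i(W)$ be the set of nodes it touches. Let $S_i(W)$ be the set of records of $G$ that it *skips*, meaning that they are eligible in one of its retrievals and ranked before the answer. For fixed $G$, both sets are determined by $\tau_i(W)$.

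LEMMA 1. *(a) If $U$ contains an owner of every record in $S_i(W)$ and is disjoint from $P_i(W)$, then $\tau_i(U)=\tau_i(W)$.*

*(b) Suppose $\tau_i(U)\ne\tau_i(W)$. At the first retrieval where they differ, either the answer in $\tau_i(U)$ has an owner in $W$, or the answer in $\tau_i(W)$ has an owner in $U$.*

PROOF OF LEMMA 1. Part (a) follows by induction on the retrievals: all better-ranked records are deleted, and the answer is not. In (b), the two executions issue the same retrieval, so the better of the two answers is absent from the other database. □

Fix integers $k\ge2$ and $\theta\ge1$, and set
$$w=2rk^2,\qquad c=2r(k+4)w,\qquad \lambda=2cw\theta,\qquad \kappa=2cwk.$$
Then $\kappa=O(r^3k^6)$ and $k\lambda=\kappa\theta$.

We measure how much repair $G$ needs before each node is touched by at most $\theta$ runs. One may delete nodes at unit price, and discard runs at price $1/\lambda$. For a set $W$, let $\Phi_W(G)$ be the optimum of the following program $\mathrm{LP}(W)$, over $x\in[0,1]^m$ and $p\ge0$:
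$$\text{minimize}\quad \sum_v p_v+\frac1\lambda\sum_i(1-x_i)$$
subject to
$$\sum_{i:\,v\in P_i(W)}x_i\le\theta\quad\text{for all nodes }v,\tag{2}$$
$$x_i\le p(e):=\sum_{v\in\mathrm{own}(e)}p_v\quad\text{for all }i\text{ and }e\in S_i(W).\tag{3}$$
The *mass* of a set of runs is the sum of their $x_i$. The *repair cost* is $\Phi(G)=\min_W\Phi_W(G)$.

LEMMA 2. *If $G=G'-v$, then $|\Phi(G)-\Phi(G')|\le1$.*

PROOF OF LEMMA 2. Given a solution $(W,x,p)$ for $G$, add $v$ to $W$ and raise $p_v$ by one. The transcripts are unchanged, and every additional skipped record is owned by $v$. This is a solution for $G'$.

Given a solution for $G'$, set $x_i=0$ for the runs that touch $v$. By (2), this costs at most $\theta/\lambda\le1$. Each other run has the same transcript on $G-W$ and skips a subset of the records it skipped before. This is a solution for $G$. □

Although $\mathrm{LP}(U)$ may have very many constraints, its value can be estimated cheaply.

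LEMMA 3. *Given $U$, one can deterministically compute a number $\psi(U)\le k$ with*
$$\min\{k,\Phi_U(G)\}\le\psi(U)\le\min\{k,\Phi_U(G)\}+2,$$
*in polynomial time and with $q\cdot\mathrm{poly}(m,k,r)$ retrievals.*

Appendix A contains the proof.

### 3.2 Our Proposed Projection Method

The difficulty is the minimum over $W$. The transcripts depend on $W$ in an arbitrary way, and there are exponentially many sets to try. A multiplicative approximation would not inherit Lemma 2, so we need a constant *additive* error.

We search for nodes that cause congestion, as opposed to nodes that inherit it. If many runs reach $u$ only because they all passed through $v$, then $v$ is to blame. We therefore count a run in favor of $u$ only to the extent that its path *before* $u$ is uncongested.

Fix a set $U$. If run $i$ touches $u$ on $G-U$, let $Q_i(u)$ be the set of nodes it touches strictly before the retrieval at which it first touches $u$. Define
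$$\mathrm{hub}_U(u)=\max\Big\{\sum_i y_i\ :\ 0\le y_i\le1,\ \ \sum_{i:\,v\in Q_i(u)}y_i\le\theta\text{ for all }v\Big\},$$
where $i$ ranges over the runs that touch $u$. This is a linear program with at most $m$ variables. An untouched node has hub value zero.

**Algorithm 1** Projection by hub removal.

**Input:** A database $G$ and parameters $k,\theta$.
**Output:** A score $\varphi_\theta(G)$ and a table $T_\theta(G)$.

1. Set $U_0\leftarrow\emptyset$.
2. For $j=0,\dots,w$:
   - Execute the $m$ runs on $G-U_j$ and compute $\psi(U_j)$.
   - Let $H_j$ be the $c$ touched nodes with the largest $\mathrm{hub}_{U_j}$, or all touched nodes if there are fewer than $c$.
   - Set $U_{j+1}\leftarrow U_j\cup H_j$.
3. Let $U$ minimize $\psi$ among $U_0,\dots,U_w$.
4. Return $\psi(U)$ and the rows of the $m$ runs on $G-U$.

The next lemma is the core of the reduction. None of its bounds involves $q$.

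LEMMA 4. *If $\Phi(G)<k$, then $\Phi_{U_j}(G)\le\Phi(G)+4$ for some $j\le w$.*

PROOF OF LEMMA 4. *A small witness.* Let $(W_0,x,p)$ be optimal, and put $W=\{v:p_v\ge1/(2rk)\}$. Since $\sum_v p_v<k$, we have $|W|\le w$.

First set to zero every $x_i$ below $1/(2k)$. Each such run has $1-x_i\ge1/2$, and $\sum_i(1-x_i)<k\lambda$. So there are at most $2k\lambda$ of them, with mass at most $\lambda$. Next set $x_i=0$ whenever $P_i(W_0)$ meets $W$. By (2), this removes mass at most $w\theta\le\lambda$.

Consider a run that still has $x_i>0$. By (3), each record it skips has an owner in $W$. Lemma 1(a) then gives $\tau_i(W)=\tau_i(W_0)$. Hence the modified $(x,p)$ is feasible for $\mathrm{LP}(W)$, has value at most $\Phi(G)+2$, and satisfies
$$\sum_i(1-x_i)\le(k+2)\lambda.\tag{4}$$

*A step that misses the witness.* The sets $H_0,\dots,H_w$ are pairwise disjoint, so some $H_j$ is disjoint from $W$. Write $H=H_j$ and $U=U_j$. Since $|U|\le cw$, we have $(c+|U|)\theta\le\lambda$. Let $z=\max_{v\in W}\mathrm{hub}_U(v)$, with $z=0$ if $W$ is empty.

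Call run $i$ *mismatched* if $\tau_i(U)\ne\tau_i(W)$. We claim that
$$\text{the mismatched runs have mass at most }\theta|U|+wz.\tag{5}$$
Apply Lemma 1(b). The runs for which $P_i(W)$ meets $U$ have mass at most $\theta|U|$. In any other mismatched run, the first differing answer in $\tau_i(U)$ has an owner $v\in W$. The earlier answers also belong to $\tau_i(W)$. So this is the first time the run touches $v$, and $Q_i(v)\subseteq P_i(W)$. By (2), the weights $x_i$ of the runs charged to $v$ are feasible in the definition of $\mathrm{hub}_U(v)$. Their sum is at most $z$, which proves (5).

*The remaining hubs are weak.* Suppose for contradiction that $z>\lambda/w$. Then a node of $W$ is touched but was not chosen. Hence $|H|=c$, and every $u\in H$ has hub value at least $z$. Let $I$ be the set of runs that touch $H$ on $G-U$. We count $I$ in two ways.

For each $u\in H$, take an optimal $y$ for $\mathrm{hub}_U(u)$ and remove the runs for which $Q_i(u)$ meets $H$. This removes weight at most $c\theta=\lambda/(2w)<z/2$, so more than $z/2$ runs remain. Each of them touches $u$ in the first retrieval at which it touches $H$. A record has at most $r$ owners, so a run is counted for at most $r$ nodes $u$. Therefore
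$$|I|>\frac{cz}{2r}=(k+4)wz.$$

On the other hand, a run in $I$ is either mismatched or has $P_i(W)\cap H\ne\emptyset$. By (2), (4) and (5),
$$|I|=\sum_{i\in I}(1-x_i)+\sum_{i\in I}x_i\le(k+2)\lambda+c\theta+\theta|U|+wz\le(k+3)\lambda+wz<(k+4)wz.$$
This is a contradiction, so $wz\le\lambda$.

By (5), the mismatched runs now have mass at most $2\lambda$. Setting their $x_i$ to zero gives a feasible solution of $\mathrm{LP}(U)$ with value at most $\Phi(G)+4$. □

The set $U$ chosen by Algorithm 1 need not be stable. The score is stable, and so is the table whenever the score is below $k$.

LEMMA 5. *Let $G=G'-v$. Then $|\varphi_\theta(G)-\varphi_\theta(G')|\le7$. If both scores are below $k$, then $T_\theta(G)$ and $T_\theta(G')$ differ in at most $3\kappa\theta$ rows.*

PROOF OF LEMMA 5. By Lemmas 3 and 4, every database satisfies
$$\min\{k,\Phi\}\le\varphi_\theta\le\min\{k,\Phi\}+6.$$
Lemma 2 gives the first claim.

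If the score is below $k$, then $\Phi_U<k$ for the chosen set $U$. So some $x$ satisfies (2) with $\sum_i(1-x_i)<k\lambda$. Consequently, any set $Y$ of nodes is touched by at most $k\lambda+\theta|Y|$ runs of the returned table.

Let $U$ and $U'$ be the sets chosen on $G$ and $G'$. The tables come from $G'-(U\cup\{v\})$ and $G'-U'$. By Lemma 1(b), a row can differ only if its run touches $U'$ in the first table or $U\cup\{v\}$ in the second. There are at most $2k\lambda+(2cw+1)\theta\le3\kappa\theta$ such runs. □

### 3.3 Parameter Selection

The score lets us select $\theta$ and certify it in one step, in the manner of propose-test-release [12].

**Algorithm 2** The general reduction.

**Input:** A database $G$, a $q$-sampler, and parameters $m,\epsilon,\delta$.
**Output:** A group size $K$ and a table $T$.

1. Set $\theta_0=\lceil\ln(mqr/\delta)\rceil$ and $\theta_j=2^j\theta_0$. Let $J\ge0$ be least with $\theta_J\ge m$.
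2. Set $k=\lceil224\,\epsilon^{-1}\ln(2(J+1)/\delta)\rceil$, and draw the coins of $m$ runs.
3. Run sparse vector on $\varphi_{\theta_0}(G),\dots,\varphi_{\theta_J}(G)$ with sensitivity $7$ and threshold $k/2$. Let $\theta$ be the candidate at which it stops, or $\theta_J$ if it does not stop.
4. Return $K=3\kappa\theta$ and $T=T_\theta(G)$.

THEOREM 1. *Let $0<\epsilon\le1$ and $0<\delta\le1/2$. For every $q$-sampler on records with at most $r$ owners, Algorithm 2 has the following properties, with $k$ as in Line 2 and $\kappa=O(r^3k^6)$.*

*(a) For each $K$, let $\mathcal A_K$ be any algorithm whose outputs are $(\epsilon,\delta)$-close on tables that differ in at most $K$ rows. Then publishing $(K,\mathcal A_K(T))$ satisfies $(2\epsilon,2\delta)$-node-DP on all databases.*

*(b) On every database $G$, with probability at least $1-3\delta$, both $K$ and the number of rows in which $T$ differs from $T^*$ are*
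$$O\big(mR_\kappa(G)+\kappa\ln(mqr/\delta)\big).$$

*(c) The algorithm makes $q\cdot\mathrm{poly}(m,k,r)$ retrievals. Apart from these and the simulation of the sampler, it runs in time $\mathrm{poly}(m,q,k,r)$.*

PROOF OF THEOREM 1. By the choice of $k$, the accuracy parameter of sparse vector is at most $k/4$. Also $k>300$.

(a) Fix neighbors $G,G'$, in either order. By Lemma 5, the choice of $\theta$ is $\epsilon$-DP. Call $\theta$ *safe* if both scores are below $k$. The candidate $\theta_J$ is always safe, because $\Phi_\emptyset=0$ when $\theta\ge m$.

On $G$, except with probability $\delta$, sparse vector stops only at a score of at most $3k/4$. The score on $G'$ is then at most $3k/4+7<k$. For a safe $\theta$, the two tables differ in at most $K$ rows. For an event $E$ with sections $E_K$, it follows that
$$\Pr_G[E]\le\delta+\sum_{\theta\text{ safe}}\Pr_G[\theta]\,\big(e^\epsilon\Pr[\mathcal A_K(T_\theta(G'))\in E_K]+\delta\big)\le e^{2\epsilon}\Pr_{G'}[E]+2\delta.$$

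(b) Start with $Z=\emptyset$. While some node $v$ satisfies
$$\Pr[\text{a run touches }v\text{ and avoids }Z]>R_\kappa/\kappa,$$
add it to $Z$. After $\kappa$ additions, the probability of touching $Z$ would exceed $R_\kappa$. So the process ends with $|Z|<\kappa$.

Let $B$ be the set of ideal runs that touch $Z$, and put $\theta^*=\theta_0+\lceil16mR_\kappa/\kappa\rceil$. By (1), with probability at least $1-\delta$,
$$|B|\le2mR_\kappa+\ln(1/\delta)\le\kappa\theta^*/8.$$
Now condition on one run and fix one of the at most $qr$ nodes it touches. By (1), the probability that at least $\theta^*$ other runs outside $B$ touch this node is at most $\delta/(mqr)$. Hence, with probability at least $1-\delta$, no node is touched by more than $\theta^*$ ideal runs outside $B$.

Assume these two events and the accuracy of sparse vector. For $\theta\ge\theta^*$, the indicator of the complement of $B$, with $p=0$, is feasible for $\mathrm{LP}(\emptyset)$. Its value is at most $k/8$, so $\varphi_\theta\le k/8+2\le k/4$. The selected $\theta$ is therefore at most $2\theta^*$, and $K\le6\kappa\theta^*$.

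By Lemma 1(a), a row of $T$ differs from the ideal row only if the ideal run touches $U$. At most $|B|+cw\theta^*\le\kappa\theta^*$ runs do so.

(c) A retrieval on $G-U$ is a retrieval on $G$ in which the records owned by $U$ are ineligible. At most $(J+1)(w+1)$ sets $U$ are examined. Each requires one use of Lemma 3 and at most $mqr$ linear programs of polynomial size. □

### 3.4 Projection by Capacity

When $q$ is small, the polynomial loss in $1/\epsilon$ can be avoided. Call a sampler *incremental* if, in every retrieval, each eligible record has at most one owner that the run has not yet touched. We call this owner the *newcomer*. Samplers built from random-node, random-neighbor and nearest-neighbor retrievals are incremental.

We let the runs advance together, and give each node a capacity in each round. A run *takes* the newcomer of its answer. If there is no newcomer, or the run is idle, it takes a symbol $*$ that is never full. As in [10], requests are served in a fixed order, and full nodes are passed over.

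That rule alone keeps the loads stable, but not the identities of the runs that produce them. We therefore also thin the runs at crowded nodes. Put
$$C=(2q+1)\theta,\qquad s(N)=\min\Big\{1,\frac{C-N}{C-\theta}\Big\}\quad(0\le N\le C).$$

**Algorithm 3** Projection by capacity.

**Input:** A database $G$, an incremental $q$-sampler, and integers $m,\theta\ge1$.
**Output:** A table $T$ with at most $m$ rows.

1. Draw the coins of $m$ runs, and give each run an independent uniform delay in $\{0,\dots,q-1\}$. After its delay, a run makes one retrieval per round.
2. For each of $2q-1$ rounds:
   - Serve the live runs in index order. A node is *full* once $C$ runs have taken it in this round. A run receives the first eligible record of $G$ that does not have a full newcomer, or $\bot$ if there is none.
   - If a node was taken by $N$ runs in this round, keep each of them independently with probability $s(N)$. Keep all runs that took $*$.
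3. Return the rows of the surviving runs.

A *state* is a set of live runs, each given by its index and its answers so far. Two states are *adjacent* if one is the other plus one run.

LEMMA 6. *Let $X'$ be the state $X$ plus one run, and serve one round from each. Call a choice (a node or $*$) open if it is not full at the end of the round on $X$. Every open choice has the same takers on $X'$ as on $X$, except for one, which gains one taker. All other nodes are full in both executions.*

PROOF OF LEMMA 6. We adapt the argument of [10, Lemma 1]. The executions agree until the extra run is served. From then on, we claim that the loads on $X'$ exceed those on $X$ by one unit at a single choice $u$.

The next run can act differently only if $u$ has load $C-1$ on $X$ and load $C$ on $X'$, and the run takes $u$ on $X$. Then $u$ is full in both executions, and the surplus moves to the choice that the run takes on $X'$. This preserves the claim.

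In particular, a run that takes an open choice on $X$ takes the same choice on $X'$. The final surplus lies at an open choice, since no node's load exceeds $C$. Comparing the final loads proves the lemma. □

A positive function $\Gamma$ on states is *$a$-smooth* if $\ln\Gamma$ changes by at most $a$ between adjacent states. Let $M_t^G\Gamma(X)$ be the expectation of $\Gamma$ after executing round $t$ on $G$ from state $X$.

LEMMA 7. *Let $\Gamma$ be $a$-smooth, and put $a'=(1+\frac1{2q})(e^a-1)$.*

*(a) $M_t^G\Gamma$ is $a'$-smooth.*

*(b) If $G=G'-v$ and no run in $X$ has touched $v$, then $|\ln M_t^G\Gamma(X)-\ln M_t^{G'}\Gamma(X)|\le2Ca'$.*

PROOF OF LEMMA 7. Fix a state, keep its runs independently with probabilities $\pi_i$, and let $\bar\Gamma(\pi)$ be the expectation of $\Gamma$. This function is affine in each $\pi_i$, and its values at $\pi_i=0$ and $\pi_i=1$ are within a factor $e^a$. So $|\partial_i\ln\bar\Gamma|\le e^a-1$, and
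$$|\ln\bar\Gamma(\pi)-\ln\bar\Gamma(\pi')|\le(e^a-1)\|\pi-\pi'\|_1.\tag{6}$$

(a) Runs that take full nodes never survive, and the answer of a run is determined by its choice. By Lemma 6, the two executions therefore thin one common set of runs, in which the added taker has probability zero on $X$. If the choice that gains a taker is a node with $N$ takers on $X$, then
$$\|\pi-\pi'\|_1=s(N+1)+N\big(s(N)-s(N+1)\big).$$
This equals $1$ for $N<\theta$. For $N\ge\theta$ it equals $(C-1)/(C-\theta)\le1+\frac1{2q}$. If the choice is $*$, the distance is $1$. Now apply (6).

(b) Let $Z$ be the set of at most $C$ runs that take $v$ on $G'$. Every eligible record owned by $v$ has newcomer $v$. So the other runs are served exactly as they would be on $G$ from state $X\setminus Z$. By (6), the values $\ln M_t^{G'}\Gamma(X)$ and $\ln M_t^G\Gamma(X\setminus Z)$ differ by at most $C(e^a-1)$. By (a), restoring $Z$ changes the latter by at most $Ca'$. □

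THEOREM 2. *Consider an incremental $q$-sampler, and let $0<\epsilon\le1$ and $0<\beta<1$.*

*(a) Let $\mathcal A$ be $\eta$-DP under adding or removing a row, where $\eta=\epsilon/(40q^2\theta)$. Applying $\mathcal A$ to the output of Algorithm 3 satisfies $\epsilon$-node-DP on all databases.*

*(b) If $\theta\ge2m\rho(G)/q+\ln(mq/\beta)$, then $T=T^*$ with probability at least $1-\beta$.*

PROOF OF THEOREM 2. (a) Let $G=G'-v$ and $Q=2q-1$, and fix the coins, the delays and an event $E$. For $\xi>0$, the function
$$\Gamma_Q(X)=\xi+\Pr[\mathcal A(\text{rows of }X)\in E]$$
is $\eta$-smooth. Put $\Gamma_{t-1}=M_t^{G'}\Gamma_t$. By Lemma 7(a), $\Gamma_t$ is $a_t$-smooth, where $a_Q=\eta$ and $a_{t-1}=(1+\frac1{2q})(e^{a_t}-1)$. Since $e^a-1\le a(1+a)$ on $[0,1]$, downward induction gives
$$a_t\le\eta\Big[\Big(1+\frac1{2q}\Big)\Big(1+\frac1{10q}\Big)\Big]^{Q-t}\le e^{1.2}\eta<4\eta\le\frac1{10q}.$$

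Let $X_t$ be the state after $t$ rounds on $G$. No run in it has touched $v$. By Lemma 7(b), the values $\mathbb E\,\Gamma_{t-1}(X_{t-1})$ and $\mathbb E\,\Gamma_t(X_t)$ are within a factor $e^{8C\eta}$. At $t=0$ and $t=Q$, this expectation is $\xi$ plus the probability of $E$ on $G'$ and on $G$, respectively. Since $8QC\eta\le32q^2\theta\eta\le\epsilon$, letting $\xi\to0$ proves (a).

(b) A node is the newcomer of a run at most once. Because of the delay, an ideal run takes a given node in a given round with probability at most $\rho/q$. Each run takes at most $q$ nodes. By (1) and a union bound, with probability at least $1-\beta$, no ideal run shares a node and a round with $\theta$ others. Then no node fills, and every run survives. □

## 4. UTILITY ANALYSIS

Our evaluation is analytical. We derive error bounds from the two projections and compare them with lower bounds.

### 4.1 Evaluating the General Reduction

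For a function $f$ from rows to $[0,1]$, let $\mu_f(G)$ be its expectation over a run on $G$.

COROLLARY 1. *Let $0<\epsilon\le1$ and $0<\alpha,\beta\le1/2$, and put $\Lambda=r/(\alpha\beta\epsilon)$. For every $q$-sampler and every $f$, there is an $\epsilon$-node-DP algorithm that makes $q\cdot\mathrm{poly}(\Lambda,\log q)$ retrievals. On every database $G$, with probability at least $1-\beta$, it estimates $\mu_f(G)$ within*
$$\alpha+O\big(r^3\epsilon^{-7}\log^7\Lambda\big)\cdot\rho(G).$$

PROOF OF COROLLARY 1. Let $\epsilon'=\epsilon/3$, $N=\lceil4/\alpha\rceil+1$ and $\delta=\epsilon'\beta/(8N)$. Let $m=\lceil\Lambda^{c_0}\ln(qr/\delta)\rceil$ for a large constant $c_0$. Run Algorithm 2 with parameters $m,\epsilon',\delta$. Then $J=O(\log\Lambda)$ and $k=O(\epsilon^{-1}\log\Lambda)$.

Add Laplace noise of scale $K/(\epsilon'm)$ to the mean of $f$ over $T$. Round the result to the nearest of $N$ equally spaced points of $[0,1]$. Finally, with probability $\beta/4$, replace it by a uniform grid point.

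Before the last step, the output satisfies $(2\epsilon',2\delta)$-node-DP. After it, every grid point has probability at least $\beta/(4N)$. So its probabilities on two neighbors have ratio at most
$$e^{2\epsilon'}+8N\delta/\beta=e^{2\epsilon'}+\epsilon'\le e^{\epsilon}.$$

By Theorem 1(b), $R_\kappa\le\kappa\rho$, and the Laplace and Hoeffding tails, with probability at least $1-\beta$ the error is at most
$$O\Big(\frac{\kappa\ln(4/\beta)}{\epsilon}\Big)\Big(\rho+\frac{\ln(mqr/\delta)}m\Big)+\sqrt{\frac{\ln(8/\beta)}{2m}}+\frac\alpha4.$$
For large $c_0$, the terms that do not involve $\rho$ sum to at most $\alpha$. □

As a special case, let the sampler be a decision algorithm and let $f$ be its output bit. Take $\alpha=1/12$ and $\beta=1/3$, and compare the estimate with $1/2$. For fixed $r$ and $\epsilon$, this gives a purely node-private algorithm with $q\cdot\mathrm{polylog}\,q$ retrievals. It is correct with probability at least $2/3$ on every input where the original is, provided that $\rho$ is below a constant that depends only on $r$ and $\epsilon$. By Section 2.3, this covers algorithms made of uniformly started random walks with $o(n)$ total steps on regular graphs of any degree.

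The dependence on revealment cannot be avoided.

PROPOSITION 1. *Consider any sampler whose row includes its transcript, any database $G$, and any integer $1\le t\le1/\epsilon$. There are a statistic $f$ and a set $Z$ of at most $t$ nodes such that every $\epsilon$-node-DP estimator of $\mu_f$ has error at least $R_t(G)/2$ with probability at least $1/4$, either on $G$ or on $G-Z$.*

PROOF OF PROPOSITION 1. Let $Z$ attain $R_t=R_t(G)$, and let $f$ indicate that the run touches $Z$. Then $\mu_f(G)=R_t$ and $\mu_f(G-Z)=0$. Let $a$ be the probability of an output at most $R_t/2$ on $G$, and $b$ the probability of an output above $R_t/2$ on $G-Z$. Group privacy gives $1-a\le eb$. Hence $\max\{a,b\}\ge1/(1+e)>1/4$. □

This lower bound concerns the hardest statistic of the sampler. A particular statistic may be easier.

### 4.2 Publishing the Degree Distribution

Let $F_G(x)$ be the fraction of nodes of a simple graph $G$ that have degree at least $x$. The *harmonic degree* of a node $v$ is $\sum_{u\sim v}1/\deg(u)$. It never exceeds $\deg(v)$, its average is at most $1$ in every graph, and it is at most $1$ throughout a regular graph.

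THEOREM 3. *Fix public parameters $n\ge2$, $h\ge1$ and $\gamma,\epsilon\in(0,1]$, and let $b=\lceil2\gamma^{-1}\ln n\rceil+1$. Let $\mathcal H$ be the class of graphs that have between $n/2$ and $n$ nodes and all harmonic degrees at most $h$.*

*(a) There is an algorithm, running in time $\mathrm{poly}(n/\gamma)$, that satisfies $\epsilon$-node-DP on all graphs. For $G\in\mathcal H$, with probability at least $0.9$, its output $\hat F$ satisfies*
$$F_G(e^{\gamma}x)-\alpha\le\hat F(x)\le F_G(e^{-\gamma}x)+\alpha\quad\text{for all }x\in[1,n],\tag{7}$$
*where $\alpha=O\big(h\log^3b/(\gamma\epsilon n)\big)$.*

*(b) If $h\ge2$, $\gamma\le1/6$, $\epsilon\le1/2$ and $h\le\gamma\epsilon n$, then every $\epsilon$-node-DP algorithm with this guarantee has $\alpha=\Omega\big(h/(\gamma\epsilon n)\big)$.*

PROOF OF THEOREM 3. (a) The sampler retrieves a uniform node $u$. It then gives the edges at $u$ independent $\mathrm{Exp}(1)$ keys and retrieves the edge with the least key, as in Cohen's size estimator [9]. The row is $(u,Y)$, where $Y$ is the reciprocal of that key, or $0$ if $u$ is isolated. For $x>0$,
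$$\Pr[Y\le x\mid u]=e^{-\deg(u)/x},$$
so $\deg(u)$ is the $1/e$-quantile of $Y$.

The sampler is incremental with $q=2$. On $\mathcal H$ it has $\rho\le2(1+h)/n\le4h/n$. Run Algorithm 3 with $m=\lceil c_1n^2/\gamma^2\rceil$, for a large constant $c_1$, and with
$$\theta=\lceil4mh/n+\ln(200m)\rceil=O(mh/n).$$
By Theorem 2(b), $T=T^*$ with probability at least $0.99$.

*The statistic.* Let $a_\pm=1/e\pm\gamma/10$. For each node $u$ that starts $N$ rows, sort their $Y$-values in increasing order, and let the $j$-th occupy the interval $(j-1,j]$. Give it weight equal to $5/\gamma$ times the length of its overlap with the window $[a_-N,a_+N]$. These weights sum to $N$.

When a row is inserted, each end of the window moves by at most one position among the old rows, and the new row has overlap at most one. The weights therefore change by at most $15/\gamma$ in total.

Form the histogram of weights with bin boundaries $x_j=e^{j\gamma/2}$ for $0\le j<b$, the last bin being unbounded. Release its suffix sums by adding Laplace noise to a binary tree of counts [15], with privacy parameter $\eta=\epsilon/(160\theta)$. By Theorem 2(a), this satisfies $\epsilon$-node-DP. Let $\hat F(x)$ be the noisy weight of $[x_j,\infty)$ divided by $m$, where $x_j$ is the largest boundary not exceeding $x$.

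*Accuracy.* Each suffix sum contains $O(\log b)$ noise terms of scale $O(\log b/(\gamma\eta))$. With probability at least $0.99$, all suffix errors are $O(\log^3b/(\gamma\eta))$. After division by $m$, this is the stated $\alpha$.

The function $t\mapsto\exp(-e^{-t})$ has derivative at least $0.3$ on $[-1/2,1/2]$. So for a non-isolated $u$,
$$\Pr[Y\le e^{-\gamma/2}\deg(u)\mid u]\le a_--\gamma/20,\qquad \Pr[Y\le e^{\gamma/2}\deg(u)\mid u]\ge a_++\gamma/20.$$
For large $c_1$, the Chernoff, Hoeffding and Dvoretzky–Kiefer–Wolfowitz inequalities show that $T^*$ has the following properties with probability at least $0.95$.

- Every node starts at least $m/(2n)$ rows.
- For every $u$, all of its values of positive weight lie between $e^{-\gamma/2}\deg(u)$ and $e^{\gamma/2}\deg(u)$.
- For every $x$, the fraction of rows that start at a node of degree at least $x$ is within $1/n$ of $F_G(x)$.

Nodes of degree at least $e^\gamma x$ then contribute all their weight to $\hat F(x)$, and nodes of degree below $e^{-\gamma}x$ contribute none. This proves (7).

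(b) Let $d=\lfloor1/(3\gamma)\rfloor\ge2$, $t=\lfloor1/(2\epsilon)\rfloor$ and $\ell=\lfloor hd\rfloor$. Let $G_0$ consist of $\lceil t\ell/(d+1)\rceil$ disjoint copies of $K_{d+1}$, padded to $n$ nodes with isolated nodes. Since $t\ell\le n/6$, at least $t$ nodes are isolated. Form $G_1$ by joining $t$ of them to disjoint sets of $\ell$ clique nodes. Both graphs belong to $\mathcal H$, and their node distance is at most $2t\le1/\epsilon$.

For $x=d+\frac12$, we have $e^{-\gamma}x>d$ and $e^\gamma x\le d+1$. So (7) requires $\hat F(x)\le\alpha$ on $G_0$, and $\hat F(x)\ge t\ell/n-\alpha$ on $G_1$. If $2\alpha<t\ell/n$, these events are disjoint, and group privacy gives $0.9\le0.1e$, which is false. Thus $\alpha\ge t\ell/(2n)=\Omega(h/(\gamma\epsilon n))$. □

## 5. RELATED WORK

**Node-DP through degree bounds.** Projections and Lipschitz extensions for node-DP originate in [2, 18, 8]. Raskhodnikova and Smith [21] and Day et al. [10] developed them for degree distributions. Jain et al. [17] and Hu et al. [16] combine a greedy projection with a private safety check. Aden-Ali et al. [1] give a near-linear-time projection whose output distribution is stable on all graphs, and Bobocea and Smith [5] apply related tools to gradient descent. The reductions in [17, 16, 1] concern graphs and are calibrated to a degree bound. Theorem 1 needs no degree bound and allows records with more than two owners. Those reductions, on the other hand, support computations that read the entire projected graph.

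**Black-box and sublinear algorithms.** An algorithm that is purely private on part of the domain can always be extended, though not necessarily efficiently [6]. General privacy wrappers [20] use a number of evaluations exponential in $1/\epsilon$. Blocki et al. privatize specific sublinear algorithms [3] and approximation algorithms for functions of low global sensitivity [4]. Fichtenberger et al. [14] study private property testing, including random-walk testers for bounded-degree graphs. We assume nothing about global sensitivity. We know of no earlier efficient reduction for arbitrary adaptive samplers whose error is controlled by revealment.

**Borrowed techniques.** Constraint (2) is the packing constraint of [18, 8, 11], and fractional node deletion appears in [2]. Collecting a few candidates that must include a node of any small solution is in the spirit of kernelization [7]. The random delays come from packet routing [19]. Independent thinning with low-sensitivity probabilities is used in FriendlyCore [23], and caps on the number of retrievals per record appear in private retrieval-augmented generation [24]. Mixing with a uniform output to obtain pure DP is standard. The new ingredients are the repair cost over rerouted runs, the hub value with its analysis in Lemma 4, and the thinning rule that keeps the growth in Lemma 7 near one.

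## 6. CONCLUSION

For algorithms that access the data by retrievals, low revealment is enough for efficient node privacy, however many adaptive steps they take. At fixed $\epsilon$ and $r$, revealment determines the error of the hardest bounded statistic on each input, up to logarithmic factors and an arbitrarily small additive term.

The two projections have different overheads. One is polynomial in $1/\epsilon$ and independent of $q$, and the other is linear in $q$ and independent of $\epsilon$. We do not know whether an efficient method can avoid both. The constants in Theorem 1 are large, and we have not evaluated either method experimentally.

## APPENDIX

### A. PROOF OF LEMMA 3

PROOF OF LEMMA 3. Execute the $m$ runs on $G-U$. This determines the constraints (2). We generate the constraints (3) as they are needed, starting with none.

Add the term $(\|x\|_2^2+\|p\|_2^2)/(m+k)$ to the objective. If $\Phi_U<k$, an optimal solution of $\mathrm{LP}(U)$ has $p\le1$ and $\sum_v p_v<k$, so the added term is at most $1$ there.

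Repeat the following steps.

1. Minimize the new objective subject to $x\in[0,1]^m$, $p\ge0$, (2), and the constraints generated so far. Let $(x,p)$ be the minimizer and $g$ its value. Nodes that own no record in a generated constraint have $p_v=0$, so this is a finite convex quadratic program, solvable in polynomial time.
2. If $g\ge k+1$, return $k$.
3. Search for a run $i$ and a record $e\in S_i(U)$ with $p(e)<x_i-1/m$. To do so, repeat each retrieval of each run on $G$ with this inequality as an additional condition for eligibility, and check whether the new answer is ranked before the recorded one. This takes at most $mq$ retrievals.
4. If such a pair exists, generate its constraint. Otherwise return $\min\{k,g+1\}$.

*Correctness.* If $\Phi_U<k$, then $g\le\Phi_U+1<k+1$ in every iteration. So Step 2 returns only when $\Phi_U\ge k$, and the value returned in Step 4 obeys the claimed upper bound. When Step 4 returns, replacing each $x_i$ by $\max\{0,x_i-1/m\}$ gives a feasible solution of $\mathrm{LP}(U)$. Hence $\Phi_U\le g+1/\lambda\le g+1$, which gives the lower bound.

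*Number of iterations.* A generated constraint is violated by more than $1/m$ and has at most $r+1$ nonzero coefficients, each $\pm1$. The next minimizer is therefore at Euclidean distance at least $1/(m\sqrt{r+1})$ from the current one. It is feasible for the current program, so by strong convexity $g$ increases by at least
$$\frac1{(r+1)\,m^2\,(m+k)}.$$
Since $g\ge0$ and the procedure stops once $g\ge k+1$, there are $O(krm^2(m+k))$ iterations. □
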